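# An Optimal Modified Greedy Algorithm for Storage Control with Energy Dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Chow, Yang and Rajagopal proposed the online modified greedy (OMG) algorithm for operating a storage without distributional information. For capacity $S$, action range $R$ and retention factor $\lambda$, their sub-optimality bound is at least of order $R^2/S+(1-\lambda)S$, so it grows with the capacity whenever energy dissipates. We give a greedy algorithm that uses the same information and has sub-optimality $O(R^2/S+R\sqrt{1-\lambda})$. Its bound is smaller than the OMG bound for all admissible parameters, and it needs neither convex costs nor the condition $R<S$. We prove three converses. Against the standard relaxation, the bound is exactly optimal when marginal costs have one sign or $\lambda=1$. Against the optimal causal policy, its leading constant is optimal in a class containing all monotone memoryless rules. Against the clairvoyant optimum, its order is optimal among all causal policies.

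## I. Introduction

A storage operator must choose each charge or discharge before future prices and demands are known. Dynamic programming solves this problem when their distribution is available. Lyapunov optimization [2] avoids that requirement by adding a function of the storage level to the current cost, and it was applied to batteries in [3].

Qin, Chow, Yang and Rajagopal [1] extended the Lyapunov approach to a general storage that retains only a fraction $\lambda$ of its content per period. Their main theorem bounds the sub-optimality of the resulting OMG algorithm. When $\lambda<1$, the bound grows linearly with the capacity, and they leave open whether such methods suit large dissipative storage. Later guarantees for imperfect batteries in networks [4], [5] use the same perturbed-queue method.

This paper shows that the growth can be removed and determines the best bound that can replace it. First, we give an algorithm whose sub-optimality is at most a constant $\gamma$, the value of a one-dimensional fixed-point problem. Second, we bound $\gamma$ in closed form by a quantity that is nonincreasing in the capacity when the action range and $\lambda$ are fixed and $\sigma$ below is replaced by $R/2$. Third, we prove matching lower bounds against three benchmarks and identify the leading constant. Finally, we remove the growth with capacity from the bound of [1] for Markov disturbances.

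The drift argument and the relaxed benchmark come from [1], [2]. Placing a value function on the next state is standard in dynamic programming [6], and non-quadratic Lyapunov functions appear in [7]. Our reduction to two-point laws is the Edmundson–Madansky inequality [8]. Two-point laws are also extremal in the energy-harvesting analysis of Shaviv and Özgür [9]. Our extremal system is a leakage queue [10], whose diffusion analogue is the reflected Ornstein–Uhlenbeck process [11]. The clairvoyant lower bound uses exponential test functions in the manner of Kingman [12], and exploits an advantage of foresight related to that in [13].

Recent work treats different questions. The papers [14], [15] study dissipative storage with adversarial inputs and no active capacity constraint, and compete with a class of disturbance-action policies. The paper [16] studies lossless trading with a known price law and a capacity proportional to the horizon. Methods that learn the distribution, such as [17], can improve on Lyapunov bounds for a fixed law. Our lower bound against the optimal causal policy does not cover such methods, but the other two lower bounds do.

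Section II states the problem. Section III presents the algorithm and its guarantees. Section IV evaluates the bounds for a battery, and Section V concludes. Proofs are in the appendices.

## II. Problem Formulation

### A. Generalized Storage

We use the model of [1]. The level $s_t$ and the action $u_t$ satisfy
$$s_{t+1}=\lambda s_t+u_t,\qquad s_t\in[a,b],\qquad u_t\in\mathcal U=[\underline u,\overline u],$$
where $\lambda\in(0,1]$ and $\underline u\le0\le\overline u$. Put $\varepsilon=1-\lambda$, $S=b-a>0$ and $R=\overline u-\underline u>0$. The controllability condition of [1] reads
$$\underline u\le\varepsilon a\le\varepsilon b\le\overline u. \tag{1}$$
Thus every level $s$ can be held by the action $\varepsilon s$, and the level moves by at most $R$ per period.

### B. System Model and Cost Functions

The controllable inflow of [1] does not affect the dynamics, so we minimize it out. What remains is a random cost function $g_t:\mathcal U\to\mathbb R$, revealed before $u_t$ is chosen. It includes any conversion losses. For known numbers $\underline D<\overline D$, we assume
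$$\underline D\,(v-u)\le g_t(v)-g_t(u)\le\overline D\,(v-u)\qquad(u\le v). \tag{2}$$
The convex costs of [1] satisfy (2). Let $\theta_0$ be the point of $[\underline D,\overline D]$ nearest to zero, and put
$$\Delta=\overline D-\underline D,\qquad G=\max\{\overline D,-\underline D\},\qquad H=\sqrt{G^2-\theta_0^2}.$$

### C. Optimal Storage Operation Problem

The cost of a feasible policy $\pi$ is $J(\pi)=\limsup_T T^{-1}\mathbb E\sum_{t\le T}g_t(u_t)$. When the $g_t$ have a common law, we use three benchmarks.

- The *causal optimum* $J^\star$ is the infimum of $J(\pi)$ over causal policies, which may know the law.
- The *clairvoyant optimum* is $J^{\rm off}=\limsup_T T^{-1}\mathbb E\min\sum_{t\le T}g_t(u_t)$, where the minimum is over feasible schedules.
- The *relaxed optimum* $J^{\rm rel}$ is the infimum of $\mathbb E g_1(v)$ over random $v\in\mathcal U$, jointly distributed with $g_1$, such that $\mathbb Ev\in[\varepsilon a,\varepsilon b]$.

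They satisfy $J^{\rm rel}\le J^{\rm off}\le J^\star$ (Appendix A).

OMG minimizes $\lambda(s_t+\Gamma)u+Wg_t(u)$ over $\mathcal U$. Its parameters are *admissible* if
$$0<W\le\frac{S-R}{\Delta},\qquad -W\underline D+\overline u-b\le\lambda\Gamma\le-W\overline D-a+\underline u. \tag{3}$$
Theorem 1 of [1] states that, for i.i.d. disturbances and $R<S$, OMG costs at most $J^\star+M(\Gamma)/W$, where
$$M(\Gamma)=\tfrac12\max_{u\in\{\underline u,\overline u\}}(u+\varepsilon\Gamma)^2+\lambda\varepsilon\max_{s\in\{a,b\}}(s+\Gamma)^2 .$$
Its proof compares OMG with $J^{\rm rel}$. The two maxima are at least $R^2/4$ and $S^2/4$, so every admissible pair has
$$\frac{M(\Gamma)}{W}\ge\frac{\Delta R^2}{8S}+\frac{\lambda\varepsilon\Delta S}{4}. \tag{4}$$

## III. The Online Potential Greedy Algorithm

### A. Algorithm

**Input Data.** The online potential greedy (OPG) algorithm needs only the storage parameters and $\underline D,\overline D$.

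For $z\in\{a,b\}$, let $Z_z$ take values in $\{\underline u,\overline u\}$ and have mean $\varepsilon z$. Its variance is
$$\sigma_z^2=(\overline u-\varepsilon z)(\varepsilon z-\underline u)\le R^2/4 .$$

**Definition 1.** A *potential* is a convex function $V:\mathbb R\to\mathbb R$ together with a *working range* $I=[a',b']\subseteq[a,b]$, such that $V$ has slope $-\overline D$ to the left of $a'$ and slope $-\underline D$ to the right of $b'$. Put
$$\mathcal TV(s)=\max_{z\in\{a,b\}}\mathbb EV(\lambda s+Z_z),\qquad \gamma(V)=\max_{s\in I}\,[\mathcal TV(s)-V(s)],\qquad \gamma=\inf_V\gamma(V).$$

If $\underline D\ge0$, every potential is nonincreasing and the maximum in $\mathcal T$ is attained at $z=a$. If $\overline D\le0$, it is attained at $z=b$. Accordingly, we call $a$ *active* if $\overline D>0$ and $b$ *active* if $\underline D<0$. Let $\sigma$ be the largest $\sigma_z$ over the active endpoints.

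**Offline Phase.** A potential is chosen in one of two ways.

- The *optimal potential* $V^\circ$ attains $\gamma$. It is described in Lemma 1.
- The *explicit potential* $V_\kappa$, for $\kappa\ge\Delta/S$, is defined on $[a,b]$ by
$$-V_\kappa'(x)=\theta_0+\big[\overline D-\theta_0-\kappa(x-a)\big]^+-\big[\theta_0-\underline D-\kappa(b-x)\big]^+$$
and extended linearly. Its working range is $[a,a+\Delta/\kappa]$ if $\underline D\ge0$, is $[b-\Delta/\kappa,b]$ if $\overline D\le0$, and is $[a,b]$ otherwise.

The quantity $-V'$ is the shadow price of stored energy. In OMG it is an affine function of the level. In $V_\kappa$ it changes only near the active endpoints, so the algorithm does not pay for dissipation on a needlessly large reserve.

**Online Phase.** In period $t$, observe $g_t$ and solve
$$\min_{u\in\mathcal U}\ g_t(u)+V(\lambda s_t+u). \tag{5}$$
Among the minimizers, keep those whose next level is closest to $I$, and take the smallest. As in OMG, no level constraint is imposed.

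### B. Analysis of the Algorithm Performance

**Assumption 1.** The functions $g_t$ are i.i.d., satisfy (2), and have $\mathbb E|g_1(0)|<\infty$.

**Theorem 1 (Performance).** *For every potential and every initial level, OPG is feasible and*
$$\mathbb E\sum_{t=1}^Tg_t(u_t)\le T\big(J^{\rm rel}+\gamma(V)\big)+2GS. \tag{6}$$
*With the optimal potential, therefore,*
$$J^\star\le J({\rm OPG})\le J^{\rm rel}+\gamma\le J^{\rm off}+\gamma\le J^\star+\gamma .$$
*Moreover,*
$$\gamma\le\hat\gamma:=\inf_{\kappa\ge\Delta/S}\Big[\frac{\kappa\sigma^2}{2}+\frac{\varepsilon H^2}{2\kappa}\Big]\le\frac{\Delta\sigma^2}{2S}+H\sigma\sqrt{1-\lambda}, \tag{7}$$
*where the bracket is an upper bound on $\gamma(V_\kappa)$. Finally, $\hat\gamma<M(\Gamma)/W$ for every admissible pair $(\Gamma,W)$.*

To describe the optimal potential, let $\psi(x)=\max\{\underline Dx,\overline Dx\}$. For a convex $G$-Lipschitz function $Q$ on $[a,b]$, put
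$$\mathcal PQ(x)=\min_{y\in[a,b]}\,[Q(y)+\psi(y-x)],\qquad x\in\mathbb R .$$

**Lemma 1 (Optimal Potential).** *There exist such a function $Q$ and a number $\gamma^\circ$ with*
$$\mathcal T\mathcal PQ=Q+\gamma^\circ\quad\text{on }[a,b]. \tag{8}$$
*For any solution, $V^\circ=\mathcal PQ$ is a potential and $\gamma(V^\circ)=\gamma^\circ=\gamma$.*

**Example 1 (Ideal Storage).** Let $\lambda=1$, $\overline u=-\underline u=U$ and $S=nU$ for an integer $n$. The piecewise linear potential whose slope rises by $\Delta/(n+1)$ at each of $a,a+U,\dots,b$ solves (8). Hence $\gamma=\Delta U^2/(2(S+U))$. The bound of [1] is $\Delta U^2/(2(S-2U))$ and requires $n>2$.

**Remark 1 (OMG Itself Loses Linearly).** The growth in (4) is not only an artifact of the analysis. For a cost $pu$, OMG charges fully below the level $\tau(p)=-\Gamma-Wp/\lambda$ and discharges fully above it. By (1) and (3),
$$\lambda(a+\Gamma)\le-W\overline D,\qquad\lambda(b+\Gamma)\ge-W\underline D, \tag{9}$$
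so $\tau$ maps $[\underline D,\overline D]$ into $[a,b]$.

Let $\underline D=-\overline D$. Since $\tau$ is affine, either $\tau(\overline D/2)\ge a+S/4$ or $\tau(-\overline D/2)\le b-S/4$. In the first case, take the constant price $p=\overline D/2$ and start at $\tau(p)$. The level stays above $a+S/4-R$, so OMG costs at least $p\varepsilon(a+S/4-R)$. The constant action $\varepsilon a$ costs $p\varepsilon a$. The second case is symmetric. Thus every admissible tuning of OMG loses at least $\varepsilon\overline D(S-4R)/8$ on some instance.

### C. Optimality of the Bound

**Definition 2.** A feasible causal policy is a *target policy* if there is a fixed nonincreasing map $\tau:[\underline D,\overline D]\to[a,b]$ such that
$$(s_{t+1}-s_t)\,(s_t-\tau(p))\le0\qquad\text{whenever } g_t(u)=pu .$$
Let $\eta^\star$ be the infimum, over target policies, of the supremum of $J(\pi)-J^\star$ over initial levels and laws satisfying Assumption 1.

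A target policy may be randomized and may use the history. The class contains OMG and OPG. It also contains every feasible memoryless rule $u=\pi(s,p)$ that is nonincreasing in the level and in the price: take $\tau(p)=\sup(\{a\}\cup\{s:\pi(s,p)>\varepsilon s\})$.

For $0\le c<d$ and $L>0$, define
$$\varphi_z(x)=e^{-\varepsilon x^2/\sigma_z^2},\qquad\Phi_z(l)=\int_0^l\varphi_z(x)\,dx,\qquad F_z(c,d,L)=\min_{0<l\le L}\frac{\sigma_z^2}{2}\cdot\frac{d-c\,\varphi_z(l)}{\Phi_z(l)},$$
and
$$\gamma_0=\begin{cases}F_a(\underline D,\overline D,S),&\underline D\ge0,\\[2pt] F_b(-\overline D,-\underline D,S),&\overline D\le0,\\[2pt] \displaystyle\min_{0<L<S}\max\{F_a(0,\overline D,L),\,F_b(0,-\underline D,S-L)\},&\underline D<0<\overline D.\end{cases}$$

The asymptotic statements below concern any sequence of storage systems with fixed $\underline D,\overline D$ such that
$$\varepsilon\to0,\qquad S/R\to\infty,\qquad\liminf\sigma_z/R>0\ \text{ at each active endpoint.} \tag{10}$$
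No relation between $\varepsilon$ and $S/R$ is assumed, and $\varepsilon=0$ is allowed.

**Theorem 2 (Optimality).**

*(i) For every storage, $\gamma/2\le\sup\,(J^\star-J^{\rm rel})\le\gamma$, where the supremum is over laws satisfying Assumption 1. It equals $\gamma$ if $\underline D\ge0$, or $\overline D\le0$, or $\lambda=1$.*

*(ii) Under (10),*
$$\eta^\star=(1+o(1))\,\gamma_0,\qquad\gamma=(1+o(1))\,\gamma_0,\qquad\gamma_0\asymp R^2/S+R\sqrt{1-\lambda}.$$

*(iii) Under (10), there is $c_0>0$ such that every system far enough along the sequence admits a law with $J^\star-J^{\rm off}\ge c_0\gamma$.*

All the hard instances have costs that are convex in $u$. Parts (i) and (iii) constrain every causal policy, even one that knows the law.

**Example 2 (Leading Constant).** If $\underline D=0$ and $\lambda<1$, then
$$\gamma_0=\frac{\overline D\,\sigma\sqrt{1-\lambda}}{\sqrt\pi\;\operatorname{erf}\!\big(S\sqrt{1-\lambda}/\sigma\big)} .$$
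This decreases in $S$. It interpolates between $\overline D\sigma^2/(2S)$ and $\overline D\sigma\sqrt{(1-\lambda)/\pi}$.

## IV. Numerical Illustration

Shortening the control period $h$ scales both $R$ and $\varepsilon$ by $h$. By (4), the OMG bound per unit of time stays bounded away from zero when energy dissipates. By (7), the OPG bound per unit of time is $O(\sqrt h)$.

Consider the sodium sulfur battery of [1], with $a=0$, $S=100$ MWh, a rating of 10 MW, and $\varepsilon=0.03h$ for $h$ in hours. Take $\overline D=-\underline D=1$. The table evaluates formulas and is not a simulation. Its OMG column is $(R^2/8+\lambda\varepsilon S^2/4)\Delta/((S-R)h)$, which is a lower bound on $M(\Gamma)/(Wh)$ for all admissible pairs.

| Period | OMG bound per hour | OPG bound $\hat\gamma$ per hour |
|---|---|---|
| 1 hour | at least 3.06 | 1.75 |
| 5 minutes | at least 1.60 | 0.50 |
| 4 seconds | at least 1.50 | 0.058 |

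## V. Conclusion

Energy dissipation adds a term of order $R\sqrt{1-\lambda}$ to the worst-case sub-optimality of greedy storage control, regardless of the capacity. A greedy rule attains this order and, among target policies, the best leading constant. Two constants remain undetermined: the exact value in Theorem 2(i) when $\lambda<1$ and marginal costs take both signs, and the best $c_0$ in Theorem 2(iii).

## Appendix A. Proofs of the IID Case

### 1. Benchmarks and the optimal potential

Only $J^{\rm rel}\le J^{\rm off}$ needs proof. Take an optimal clairvoyant schedule and let $t$ be uniform on $\{1,\dots,T\}$. Then $g_t$ has the law of $g_1$, and
$$\mathbb Eu_t=\varepsilon\,\mathbb Es_t+\mathbb E(s_{T+1}-s_1)/T$$
lies within $S/T$ of $[\varepsilon a,\varepsilon b]$. Move $u_t$ a fixed fraction of the way toward $\overline u$ or $\underline u$ to bring its mean into that interval. This changes the expected cost by at most $GS/T$. Let $T\to\infty$.

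*Proof of Lemma 1.* Let $a'$ and $b'$ minimize $Q(y)+\overline Dy$ and $Q(y)+\underline Dy$ on $[a,b]$, respectively. Then $a'\le b'$. The function $\mathcal PQ$ is convex, being an infimal convolution. The minimum defining $\mathcal PQ(x)$ is attained at $y=a'$ if $x\le a'$, at $y=x$ if $a'\le x\le b'$, and at $y=b'$ if $x\ge b'$. Hence $\mathcal PQ$ is a potential, and it equals $Q$ on its working range $[a',b']$.

The convex $G$-Lipschitz functions on $[a,b]$ that vanish at $a$ form a compact convex subset of $C[a,b]$. The map $Q\mapsto\mathcal T\mathcal PQ-\mathcal T\mathcal PQ(a)$ is continuous and preserves this set. Schauder's fixed-point theorem gives (8), and then $\gamma(V^\circ)=\gamma^\circ$.

Let $V$ be any potential, with working range $I$. Add a constant to $V$ so that $\max_I(Q-V)=0$, attained at $s$. On $I$ we have $V^\circ\le Q\le V$. Outside $I$, the slopes of $V$ are the extreme ones, so $V^\circ\le V$ everywhere. Therefore
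$$\gamma^\circ=\mathcal TV^\circ(s)-Q(s)\le\mathcal TV(s)-V(s)\le\gamma(V).\qquad\blacksquare$$

### 2. Proof of Theorem 1

*Feasibility.* Regard the objective of (5) as a function of the next level, which ranges over $\lambda s_t+\mathcal U$. By (2), it is nonincreasing to the left of $I$ and nondecreasing to the right of $I$. Hence OPG picks a reachable level at minimum distance from $I$.

By (1), both $s_t$ and $\lambda s_t+\varepsilon\hat s$ are reachable, where $\hat s$ is the point of $I$ nearest to $s_t$. So $s_{t+1}$ lies in $I$ or between $s_t$ and $I$, and
$$\operatorname{dist}(s_{t+1},I)\le\lambda\operatorname{dist}(s_t,I).$$
This proves feasibility. It also gives
$$\varepsilon\sum_t\operatorname{dist}(s_t,I)\le S. \tag{11}$$

*Performance.* The slopes of $\mathcal TV$ lie in $[-\lambda\overline D,-\lambda\underline D]$. Thus $\mathcal TV-V$ has slope at most $\varepsilon\underline D$ to the right of $I$, and at least $\varepsilon\overline D$ to the left. It follows that
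$$\mathcal TV(s)-V(s)\le\gamma(V)+\varepsilon G\operatorname{dist}(s,I). \tag{12}$$

Let $(g_t,v_t)$ be i.i.d. copies of a pair that is feasible for the relaxation. By (5),
$$g_t(u_t)+V(s_{t+1})\le g_t(v_t)+V(\lambda s_t+v_t). \tag{13}$$
The variable $v_t$ is independent of $s_t$. By convexity, $\mathbb E[V(\lambda s_t+v_t)\mid s_t]$ can only increase if $v_t$ is replaced by the variable on $\{\underline u,\overline u\}$ with the same mean. The resulting expression is affine in that mean, so it is at most $\mathcal TV(s_t)$.

Take expectations in (13), sum over $t$, and use (11), (12) and $|V(s_{T+1})-V(s_1)|\le GS$. Taking the infimum over the pair gives (6).

*Explicit bound.* The derivative of $V_\kappa$ is $\kappa$-Lipschitz. Integrating it in each of the three sign cases gives
$$V_\kappa(z)-V_\kappa(s)\le H^2/(2\kappa)\qquad(z\in[a,b],\ s\in I). \tag{14}$$
For an active endpoint $z$ and $s\in I$, Taylor's inequality and convexity give
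$$\mathbb EV_\kappa(\lambda s+Z_z)\le V_\kappa(\lambda s+\varepsilon z)+\frac{\kappa\sigma^2}{2}\le V_\kappa(s)+\frac{\varepsilon H^2}{2\kappa}+\frac{\kappa\sigma^2}{2}.$$
The choice $\kappa=\max\{\Delta/S,\,H\sqrt\varepsilon/\sigma\}$ yields (7). If $\sigma=0$, let $\kappa\to\infty$.

*Comparison with OMG.* For an admissible pair, put $\kappa=1/W>\Delta/S$. By (9), $\max_{s\in\{a,b\}}(s+\Gamma)^2\ge W^2G^2/\lambda^2$. Hence
$$M(\Gamma)/W\ge\kappa R^2/8+\varepsilon G^2/\kappa .$$
If $\varepsilon>0$, this exceeds the bracket in (7). If $\varepsilon=0$, it exceeds $\Delta R^2/(8S)\ge\hat\gamma$. $\blacksquare$

### 3. Proof of Theorem 2(i)

The upper bound is Theorem 1. In the three cases of claimed equality, one endpoint $z$ attains the maximum in $\mathcal TV^\circ(s)$ for all $s$. Let $Z_t$ be i.i.d. copies of $Z_z$ and put $g_t(u)=\psi(u-Z_t)$. The choice $v=Z_1$ shows that $J^{\rm rel}\le0$.

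For any feasible causal policy, the definition of $\mathcal P$ gives
$$g_t(u_t)+Q(s_{t+1})\ge V^\circ(\lambda s_t+Z_t).$$
By (8), the right side has conditional mean $Q(s_t)+\gamma$ given the past. Summing gives $J^\star\ge\gamma$.

Now let $\underline D<0<\overline D$. Let $\gamma_+$ and $\gamma_-$ be the constants for the slope intervals $[0,\overline D]$ and $[\underline D,0]$. By (8), the corresponding functions $Q$ have slopes in $[-\overline D,0]$ and $[0,-\underline D]$, so both optimal potentials admit the working range $[a,b]$. Their sum is a potential for $[\underline D,\overline D]$. Since $\mathcal T$ is subadditive, $\gamma\le\gamma_++\gamma_-$. The instance above for the larger of $\gamma_+,\gamma_-$ finishes the proof. $\blacksquare$

### 4. Proof of Theorem 2(ii)

Scale energy so that $R=1$, and put $\ell=\min\{S,\varepsilon^{-1/2}\}$. Then $\ell\to\infty$ and $\varepsilon\le\ell^{-2}$. Implied constants depend only on the slope bounds and on the lower bound in (10).

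The reflection $(s,u)\mapsto(-s,-u)$ exchanges the endpoints and negates the slopes. It therefore suffices to prove the next two lemmas at an active endpoint $a$. Write $x=s-a$ and subtract $\varepsilon a$ from all actions. Then
$$x_{t+1}=\lambda x_t+u_t,\qquad x_t\in[0,S],\qquad u_t\in[-\alpha,\beta],\qquad\alpha+\beta=1 .$$
The two-point variable, now written $Z$, has mean zero and variance $\sigma^2=\alpha\beta\asymp1$. We drop the subscript $a$.

Fix $0\le c<d$ and write $F(L)=F_a(c,d,L)$. Let $f(l)$ be the expression minimized in its definition. Since $\Phi(L)\asymp\min\{L,\varepsilon^{-1/2}\}$ and the numerator $d-c\varphi$ is nondecreasing,
$$F(L)\asymp\frac1{\min\{L,\varepsilon^{-1/2}\}},\qquad F(L)\le F(L')\le F(L)\,\frac{\Phi(L)}{\Phi(L')}\quad(L'\le L). \tag{15}$$
In both lemmas, $L\le S$ and $L/\ell$ is bounded below, so $F(L)\asymp1/\ell$.

**Lemma 2.** *There is a potential $V$ for the slopes $[c,d]$, with working range $[0,l]$ and $l\le L-1$, such that*
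$$\mathbb EV(\lambda x+Z)-V(x)\le(1+o(1))F(L)\qquad(0\le x\le l+1).$$

*Proof.* Put $L'=\min\{L-1,\ell^{3/2}\}$. If $L'<L-1$, then $\varepsilon=\ell^{-2}$ and the Gaussian tail beyond $L'$ has integral $o(\ell)$. So in either case $\Phi(L)-\Phi(L')=o(\ell)$. By (15), $F_1:=F(L')=(1+o(1))F(L)$.

Let $l\le L'$ attain $F_1$, and define
$$\theta(x)=\frac{d-2F_1\Phi(x)/\sigma^2}{\varphi(x)}\qquad(0\le x\le l).$$
Then $\theta(0)=d$ and
$$-\tfrac12\sigma^2\theta'(x)+\varepsilon x\theta(x)=F_1 . \tag{16}$$
Since $f\ge F_1$ on $(0,l]$ with equality at $l$, we have $\theta\ge c$ and $\theta(l)=c$.

If $\theta'$ were positive at some point before $l$, then $x\theta(x)$ would increase from there on, and (16) would keep $\theta'$ positive. This contradicts $\theta(l)=c$. So $\theta$ is nonincreasing. Equation (16) now gives $\varepsilon x\theta\le F_1$ and $|\theta'|=O(1/\ell)$.

Extend $\theta$ by constants and let $V'=-\theta$. For almost every $y\in[-1,l+2]$,
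$$\tfrac12\sigma^2V''(y)+\varepsilon y\theta(y)\le F_1+O(\varepsilon).$$
For $0\le x\le l+1$, the points $\lambda x$ and $\lambda x+Z$ lie within distance $1$ of $x$. Hence
$$\mathbb EV(\lambda x+Z)-V(x)\le\varepsilon x\theta(\lambda x)+\tfrac12\sigma^2\operatorname*{ess\,sup}_{|y-x|\le1}V''(y).$$
For $|y-x|\le1$, we have $\varepsilon|x\theta(\lambda x)-y\theta(y)|=O(\varepsilon(1+l/\ell))=O(\ell^{-3/2})$. Combining these bounds proves the lemma. $\blacksquare$

**Lemma 3.** *Let $[c,d]\subseteq[\underline D,\overline D]$. A target policy with $\tau(c)-a\le L$ has worst-case sub-optimality $\eta\ge(1-o(1))F(L)$, uniformly over such policies.*

*Proof.* Put $n=\lfloor\sqrt\ell\rfloor$, $w=(d-c)/n$, $p_k=d-kw$ and $\tau_k=\tau(p_k)-a$. Thus $0\le\tau_0\le\dots\le\tau_n\le L$.

*Step 1: one instance for each pair of adjacent prices.* Fix $1\le k\le n$ and let $Z_t$ be i.i.d. copies of $Z$. The cost is linear, with price $p_{k-1}$ if $Z_t=-\alpha$ and price $p_k$ if $Z_t=\beta$. Up to a term that does not depend on the policy, it equals $\psi_k(u-Z_t)$, where $\psi_k(x)=\max\{p_kx,p_{k-1}x\}$.

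With this normalization $J^{\rm rel}\le0$. Theorem 1, applied with the slopes $[p_k,p_{k-1}]$, gives
$$J^\star\le O\big(w/S+\sqrt{w\varepsilon}\big)=o(1/\ell).$$

Start the target policy at $\tau_k$. Its level cannot rise from above $\tau_k$ or fall from below $\tau_{k-1}$, so it stays in $[\tau_{k-1}-1,\tau_k+1]$. Let $\phi$ be a quadratic function such that $-\phi'$ falls from $p_{k-1}$ to $p_k$ across $[\tau_{k-1}-2,\tau_k+2]$. Both $x_{t+1}$ and $\lambda x_t+Z_t$ lie in this interval, so
$$\psi_k(u_t-Z_t)+\phi(x_{t+1})\ge\phi(\lambda x_t+Z_t).$$
The conditional mean of the right side is
$$\phi(\lambda x_t)+\tfrac12\sigma^2\phi''\ge\phi(x_t)+\varepsilon p_kx_t+\tfrac12\sigma^2\phi''.$$
Averaging over time gives, uniformly in $k$,
$$\frac{\sigma^2w}{2(\tau_k-\tau_{k-1}+4)}+\varepsilon p_k\tau_{k-1}\le\eta+o(1/\ell). \tag{17}$$

*Step 2: combining the instances.* Put $y_0=0$ and
$$y_k=y_{k-1}+\min\{\tau_k-\tau_{k-1}+4,\ \ell/\sqrt n\}.$$
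Then $y_k\le\tau_k+4n$ and $y_n\le\ell\sqrt n$. Let $\theta$ interpolate the points $(y_k,p_k)$ linearly. On its $k$th piece,
$$-\theta'\le\frac{w}{\tau_k-\tau_{k-1}+4}+\frac{w\sqrt n}{\ell},$$
$$\varepsilon x\theta(x)\le\varepsilon p_k\tau_{k-1}+\varepsilon d\Big(4n+\frac{\ell}{\sqrt n}\Big)+\varepsilon w\ell\sqrt n .$$
In each line, all terms after the first are $o(1/\ell)$. By (17),
$$-\tfrac12\sigma^2\theta'+\varepsilon x\theta\le\eta+o(1/\ell)\qquad\text{on }[0,y_n].$$
After multiplication by $\varphi$, the left side is the derivative of $-\tfrac12\sigma^2\theta\varphi$. Integrating gives
$$\eta+o(1/\ell)\ge f(y_n)\ge F(L+4n).$$
By (15), $F(L+4n)=(1-o(1))F(L)$. $\blacksquare$

*Completion of the proof.* For a cost $pu$, OPG moves to the reachable level nearest to the smallest minimizer of $py+V(y)$ on $I$. That minimizer is nonincreasing in $p$, so OPG is a target policy. By Theorem 1, $\eta^\star\le\gamma$.

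If $\underline D\ge0$, Lemmas 2 and 3 with $L=S$ give
$$(1-o(1))\gamma_0\le\eta^\star\le\gamma\le(1+o(1))\gamma_0, \tag{18}$$
and (15) gives $\gamma_0\asymp1/\ell$. The case $\overline D\le0$ follows by reflection.

Let $\underline D<0<\overline D$. At the split $L$ that defines $\gamma_0$, the two functions $F_a$ and $F_b$ are equal. By (15), $\gamma_0\asymp1/\ell$, and both $L/\ell$ and $(S-L)/\ell$ are bounded below. Any target policy has $\tau(0)\le a+L$ or $\tau(0)\ge a+L$. Lemma 3 or its reflection therefore gives the lower bound in (18).

For the upper bound, Lemma 2 gives a potential $V_+$ for the slopes $[0,\overline D]$. It is constant to the right of $a+l$, where $l\le L-1$. In particular, $\mathcal TV_+(s)=V_+(s)$ for $s\ge a+l+1$. The reflected lemma gives a potential $V_-$ for $[\underline D,0]$ that is constant to the left of $a+L+1$.

The sum $V=V_++V_-$ is a potential with working range $[a,b]$. For $s\le a+L$, the function $V_-$ is constant on all reachable levels, so
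$$\mathcal TV(s)-V(s)=\mathcal TV_+(s)-V_+(s)\le(1+o(1))\gamma_0 .$$
The case $s\ge a+L$ is symmetric. This proves (18) in all cases. Finally, $1/\ell\asymp1/S+\sqrt\varepsilon$. $\blacksquare$

### 5. Proof of Theorem 2(iii)

Keep the normalization above. By reflection, assume $\overline D>0$. Put
$$c=\max\{\underline D,0\},\qquad \bar p=(\overline D+c)/2,\qquad w=(\overline D-c)/2\le\bar p,\qquad r=\min\{\alpha,\beta\}.$$
Let $K$ be a large constant, fixed before $\ell\to\infty$, and put $\mu=K\sigma^2/\ell$.

Independently in each period, let $[A_t,B_t]=[-r,r]$ with probability $\mu/r$. Otherwise let $A_t=B_t$ be a copy of $Z$. Then $\mathbb EB_t=-\mathbb EA_t=\mu$, and both second moments equal $\sigma^2+o(1)$. Define
$$g_t(u)=\bar p\,u+w\operatorname{dist}(u,[A_t,B_t]),$$
which is convex and satisfies (2).

For a feasible schedule, put $\xi_t^+=(u_t-B_t)^+$ and $\xi_t^-=(A_t-u_t)^+$. Bars denote limiting time averages of expectations, along a subsequence of horizons if necessary. Since $\sum u_t=\varepsilon\sum x_t+x_{T+1}-x_1$, the average cost lies between $w\mathcal E$ and $\bar p\,\mathcal E$, where
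$$\mathcal E=\varepsilon\bar x+\bar\xi^++\bar\xi^- .$$

*Step 1: causal policies.* Put $k=3K/\ell$. A Taylor expansion gives $\mathbb Ee^{-kB_t}=1+(\tfrac12+o(1))k\mu$. Since $x_{t+1}\le x_t+B_t+\xi_t^+$,
$$e^{-kx_{t+1}}\ge e^{-k(x_t+B_t)}-ke^k\xi_t^+ .$$
For a causal policy, $B_t$ is independent of $x_t$. Averaging and using Jensen's inequality gives, for large $\ell$,
$$\bar\xi^+\ge\tfrac13\mu e^{-k\bar x}.$$
The same argument applies to $S-x_{t+1}\le S-x_t-A_t+\xi_t^-+\varepsilon x_t$ and gives
$$\bar\xi^-+\varepsilon\bar x\ge\tfrac13\mu e^{-k(S-\bar x)} .$$
Together these imply $\mathcal E\ge\frac13\mu e^{-kS/2}$.

If $k\bar x\ge\log K$, then $\mathcal E\ge\varepsilon\ell\log K/(3K)$. Otherwise $\mathcal E\ge\mu/(3K)\ge\sigma^2\varepsilon\ell/3$, which is at least as large once $K$ is large. Hence
$$J^\star\ge w\mathcal E_0,\qquad\mathcal E_0=\frac13\max\Big\{\mu e^{-1.5KS/\ell},\ \frac{\varepsilon\ell\log K}{K}\Big\}. \tag{19}$$

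*Step 2: a clairvoyant schedule.* Let $\Pi$ be the projection onto $[0,\ell]$. Define a forward and a backward sequence by
$$q_1=0,\quad q_{t+1}=\Pi(\lambda q_t+A_t);\qquad y_{T+1}=0,\quad y_t=\Pi\big((y_{t+1}-B_t)/\lambda\big).$$
Let $o_t^q$ and $o_t^y$ be the amounts by which the respective arguments of $\Pi$ exceed $\ell$. Put $x_t=\max\{q_t,y_t\}$ and $u_t=x_{t+1}-\lambda x_t$. The definitions give
$$y_{t+1}\le\lambda y_t+B_t+o^y_t,\qquad q_{t+1}\le\max\{y_{t+1},\ \lambda q_t+B_t\},$$
$$\lambda q_t\le q_{t+1}-A_t+o_t^q,\qquad\lambda y_t\le\max\{\lambda q_t,\ y_{t+1}-A_t\}.$$
It follows that
$$A_t-o_t^q\le u_t\le B_t+o_t^y .$$
If $o_t^y>0$, then $x_t=\ell$ and $u_t\le\varepsilon\ell\le\beta$. If $o_t^q>0$, then $x_{t+1}=\ell$ and $u_t\ge0$. So the schedule is feasible from $x_1$.

To start from another level $\tilde x_1$, apply the same actions and clip the level to $[0,S]$. Each clipped action lies between $u_t$ and $\varepsilon\tilde x_t$, so it is feasible. Each clipping reduces $|\tilde x_t-x_t|$ by the amount clipped. The total cost therefore changes by at most $GS$.

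*Step 3: its cost.* Both $q$ and the time-reversed $y$ are chains of the form $X'=\Pi(X+N)$ started at $0$. Their increments are $A_t-\varepsilon q_t$ and $(\varepsilon y_{t+1}-B_t)/\lambda$. Since $\varepsilon\ell\le1/\ell$, for $K\sigma^2\ge10$ and large $\ell$ they satisfy
$$|N|\le2,\qquad\mathbb E[N\mid X]\le-0.9\mu,\qquad\mathbb E[N^2\mid X]=\sigma^2+o(1).$$
Put $j=1.6K/\ell$ and $\phi(x)=(e^{jx}-1-jx)/j$. Taylor's theorem gives
$$\mathbb E[\phi(X+N)-\phi(X)\mid X]\le-0.9\mu(e^{jX}-1)+0.85\mu e^{jX}=0.9\mu-0.05\mu e^{jX}.$$
Also $\phi(\Pi z)\le\phi(z)-(e^{1.6K}-1)(z-\ell)^+$ for every $z$.

Sum over time and use Jensen's inequality. Each chain has average overflow at most $\mu e^{-1.6K}$, and average level at most $(\log18)/j\le2\ell/K$. The schedule thus has
$$\mathcal E\le\frac{4\varepsilon\ell}{K}+2\mu e^{-1.6K}.$$

The first term is at most $12\mathcal E_0/\log K$. If $\ell=S$, the second is at most $6e^{-0.1K}\mathcal E_0$. Otherwise $\varepsilon=\ell^{-2}$, and it is at most $6K^2e^{-1.6K}\mathcal E_0$. So for a large fixed $K$ we have $J^{\rm off}\le\bar p\,\mathcal E\le w\mathcal E_0/2$. By (19),
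$$J^\star-J^{\rm off}\ge w\mathcal E_0/2 .$$
In both cases $\ell\,\mathcal E_0$ is bounded away from zero, while $\gamma=O(1/\ell)$ by (7). $\blacksquare$

## Appendix B. Generalization to Non-IID Cases

Let $g_t$ be a function of a stationary irreducible finite Markov chain $\omega_t$, and assume (2). Let $N$ be the return time to a fixed state. Theorem 2 of [1] treats this setting, and its bound also grows linearly in $S$ when $\lambda<1$. Put
$$\bar U=\max\{\overline u-\varepsilon a,\ \varepsilon b-\underline u\}\le R,\qquad\nu^2=\bar U^2\,\mathbb EN^2/\mathbb EN .$$

**Theorem 3 (Performance).** *With the potential $V_\kappa$, OPG is feasible and*
$$J({\rm OPG})\le J^{\rm rel}+\frac{\kappa\nu^2}{2}+\frac{\varepsilon H^2}{2\kappa}.$$
*For $\kappa=\max\{\Delta/S,\,H\sqrt\varepsilon/\nu\}$, its sub-optimality is at most $\Delta\nu^2/(2S)+H\nu\sqrt{1-\lambda}$.*

*Proof.* The proofs of feasibility, of (11), and of $J^{\rm rel}\le J^\star$ did not use independence. Take a pair $(g_1,v)$ that is feasible for the relaxation, with $m=\mathbb Ev=\varepsilon z$ and $z\in[a,b]$. Draw $v_t$ from the conditional law of $v$ given $g_t$, using fresh randomness. Then $|v_t-m|\le\bar U$ and $|s_{t+1}-s_t|\le\bar U$.

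Put $\Lambda_t=V_\kappa'(\lambda s_t+m)$. By (13), Taylor's inequality, convexity and (14),
$$g_t(u_t)-g_t(v_t)+V_\kappa(s_{t+1})-V_\kappa(s_t)\le\Lambda_t(v_t-m)+\frac{\kappa\bar U^2}{2}+\frac{\varepsilon H^2}{2\kappa}+\varepsilon G\operatorname{dist}(s_t,I).$$

Consider a regeneration cycle that starts at time $t_0$ and has length $N$. The value $\Lambda_{t_0}$ is determined by the past. The sum of $v_t-m$ over the cycle has conditional mean zero, by the cycle formula for the stationary law. Moreover, $|\Lambda_t-\Lambda_{t_0}|\le\kappa\bar U(t-t_0)$.

Hence the first two terms on the right contribute, in expectation, at most
$$\frac{\kappa\bar U^2}{2}\,\mathbb E[N(N-1)+N]=\frac{\kappa\bar U^2}{2}\,\mathbb EN^2$$
per cycle. The expected number of cycles started by time $T$ is $T/\mathbb EN+o(T)$. The incomplete first and last cycles contribute $O(1)$, since the chain is finite.

Sum over $t\le T$, use (11), divide by $T$, and let $T\to\infty$. Taking the infimum over $v$ proves the first claim. The second follows as in (7). $\blacksquare$
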